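# Minimax Rates, up to Logarithms, for Multivariate Quantiles of Smooth Densities That May Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate quantile function of a distribution on $\mathbb R^d$ is the optimal transport (OT) map to it from the uniform measure on the unit cube. This map can be discontinuous when the density vanishes somewhere, so it lies outside the theory of smooth OT map estimation. We determine its minimax rate for $d\ge2$ and Hölder densities of order $\alpha\ge3$ that are either defined on a cube or have sub-Weibull tails. We assume no lower bound on the density, no connectedness or convexity of the support, and no regularity of the map. When the constants defining the class are large enough, the minimax squared $L^2$ risk is
$$n^{-\alpha/(2\alpha+(d-3)_+)}$$
up to logarithmic factors, and a plug-in estimator attains it. The rate is thus $n^{-1/2}$ in dimensions two and three, and no amount of smoothness improves on $n^{-1/2}$. The proof rests on Poincaré-type and spectral inequalities for the linearized Monge–Ampère operator, with constants that depend only on the dimension.

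## 1 Introduction

Let $U$ be the uniform measure on $[0,1]^d$, and let $P$ be a probability measure on $\mathbb R^d$ with finite second moments. By Brenier's theorem (Brenier 1991), the Monge problem
$$\min_T\int|y-T(y)|^2\,U(dy)\qquad\text{subject to}\quad T_\#U=P$$
has a unique solution $T_P$, which is the gradient of a convex function. This map is the *multivariate quantile function* of $P$. When $P$ has a density, its inverse is the *rank function* (Chernozhukov et al. 2017, Hallin et al. 2021, Ghosal and Sen 2022). We ask how well $T_P$ can be estimated from $n$ independent observations from $P$.

Hütter and Rigollet (2021) began the minimax theory of OT maps under a bi-Lipschitz assumption. Manole et al. (2024) and Balakrishnan and Manole (2025) studied plug-in estimators in that setting. For $\alpha$-Hölder densities bounded away from zero and $d\ge3$, the optimal squared error is $n^{-2(\alpha+1)/(2\alpha+d)}$.

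Divol et al. (2025) allowed unbounded supports. Ding, Li and Xue (2024) allowed heavy tails and removed the strong convexity of the potential. They still require a polynomial bound on the derivative of the map, and they observe that even the normal quantile function violates it. For such maps they propose estimating the reverse potential and taking its convex conjugate. They discuss the convergence of this procedure but give no rate. The obstruction is common: a $C^\infty$ density with two separated bumps already has a discontinuous quantile function.

Less is known about irregular maps. Pooladian et al. (2023) obtained the rate $n^{-1/2}$ for finitely supported targets. For general targets one can use stability estimates such as those of Delalande and Mérigot (2023); see also Cazelles et al. (2026). The sharp estimate in the Wasserstein distance $W_2$, for targets in a fixed compact set, is $\|T_P-T_{P'}\|_{L^2(U)}\lesssim W_2(P,P')^{1/3}$ (OpenAI 2026). Densities with gaps cannot be estimated in $W_2$ faster than $n^{-1/4}$ (Niles-Weed and Berthet 2022). This route therefore gives a squared error of at best $n^{-1/6}$, however smooth the density is.

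### Main Contributions

Throughout, $d\ge2$ and
$$r_n=n^{-\alpha/(2\alpha+(d-3)_+)}.$$

1. **An upper bound without regularity of the map.** For $\alpha\ge3$, a plug-in estimator has squared risk at most $r_n$, up to logarithms, uniformly over a Hölder ball of densities on the cube (Theorem 3.1). The same holds for sub-Weibull Hölder densities on $\mathbb R^d$ (Theorem 3.4).

2. **A matching lower bound.** For $\alpha\ge2$ and a large enough Hölder ball, no estimator improves on $r_n$ (Theorem 3.2). This remains true if the rank function is known to be $(\alpha-1)$-Hölder, so inverting a rank estimator cannot give a faster rate.

3. **A linearization that is uniform over all targets.** We bound the squared error of the OT map by a weighted norm of the solution of one linear equation, plus a second-order remainder (Proposition 4.4). We control that solution through a weighted bound on eigenfunctions (Propositions 4.2 and 4.3). No constant depends on the ellipticity of the equation.

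We do not determine the optimal power of the logarithm, or the minimax rate for $\alpha<3$.

### Organization

Section 2 reduces the problem to the torus. Section 3 defines the estimator and states the rates. Section 4 presents the analytic inequalities, and Section 5 concludes. Appendices A and B prove the results of Sections 4 and 3, respectively.

### Notations

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|_{\rm op}$ for the operator norm. For $0<t\le1$, put $\ell_t=\log(e/t)$. With $k=\lceil\alpha\rceil-1$, the norm $\|\cdot\|_{C^\alpha}$ bounds all derivatives of order at most $k$ and the $(\alpha-k)$-Hölder constants of those of order $k$.

Functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ are identified with periodic functions. Unmarked integrals are Lebesgue integrals over $\mathbb T^d$. The positive constants $c,C$ may change from line to line. They depend only on $d$ in Sections 2 and 4 and Appendix A, and only on $d,\alpha$ elsewhere, unless stated otherwise.

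## 2 Preliminaries

### 2.1 Brenier's Theorem on the Torus

**Theorem 2.1** (Cordero-Erausquin 1999; see also McCann 2001). For each probability density $q$ on $\mathbb T^d$ there is a convex function $\psi_q$ on $\mathbb R^d$, unique up to a constant, such that $\psi_q-|\cdot|^2/2$ is periodic and $\nabla\psi_q$ pushes Lebesgue measure on $\mathbb T^d$ to $q$. If $q$ is positive and $C^\infty$, then $\psi_q$ and its conjugate $\varphi_q=\psi_q^*$ are $C^\infty$, and $\det\nabla^2\varphi_q=q$.

Suppose $\phi$ is convex and $\phi-|\cdot|^2/2$ is periodic. Along the $i$th coordinate, $\partial_i\phi-x_i$ has mean zero and derivative at least $-1$. Hence
$$|\partial_i\phi(x)-x_i|\le1,\qquad \operatorname{osc}(\phi-|\cdot|^2/2)\le C. \tag{2.1}$$
By the Arzelà–Ascoli theorem and uniqueness, $q\mapsto\nabla\psi_q$ is continuous from $L^1$ to $L^2$.

We call such a $\phi$ a *regular potential* if it is $C^\infty$ with positive definite Hessian. Its conjugate is then regular, and its gradient induces a diffeomorphism of $\mathbb T^d$. In particular,
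$$\int\det\nabla^2\phi=1,\qquad\int\Delta\phi=d. \tag{2.2}$$

### 2.2 Reduction from the Cube

For a function $p$ on $[0,1]^d$, define $p^\sharp(x)=p(2|x_1|,\dots,2|x_d|)$ on $[-\frac12,\frac12]^d$ and extend it periodically. This operation preserves integrals and continuity.

**Lemma 2.2.** If $P_0,P_1$ have densities $p_0,p_1$ on $[0,1]^d$, then
$$\|T_{P_1}-T_{P_0}\|_{L^2(U)}^2=4\int|\nabla\psi_{p_1^\sharp}-\nabla\psi_{p_0^\sharp}|^2.$$

*Proof.* Let $\psi=\psi_{p_0^\sharp}$. By uniqueness, $\psi$ is even in each coordinate. By periodicity, $\psi-y_i/2$ is also even about $y_i=\frac12$. Convexity gives $0\le\partial_i\psi\le\frac12$ when $0<y_i<\frac12$. Thus $\nabla\psi$ maps $(0,\frac12)^d$, and each reflection of this cube, into its closure. Uniqueness in Brenier's theorem gives $T_{P_0}(y)=2\nabla\psi(y/2)$. The same holds for $P_1$, and the identity follows by symmetry. ∎

## 3 Main Results

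### 3.1 Overview of the Plug-in Estimator

Let $X_1,\dots,X_n$ be independent with density $p$ on $[0,1]^d$. Divide the cube into cells of side
$$h=\big\lceil n^{1/(2\alpha+(d-3)_+)}\big\rceil^{-1}.$$
Let $\Pi_h(x,x')$ be the kernel of the $L^2$ projection onto functions that are polynomials of degree at most $\lceil\alpha\rceil-1$ on each cell. Define
$$\tilde p=\frac1n\sum_{i=1}^n\Pi_h(\cdot,X_i),\qquad \hat p=\frac{\tilde p_+}{\|\tilde p_+\|_1}.$$
The estimator $\hat T_n$ is the OT map from $U$ to $\hat p$. Table 1 compares our setting with earlier ones.

| | Target | Assumption on the map | Squared $L^2$ rate |
|---|---|---|---|
| Manole et al. (2024) | $C^\alpha$ density bounded below | bi-Lipschitz | $n^{-2(\alpha+1)/(2\alpha+d)}$ for $d\ge3$ |
| Pooladian et al. (2023) | finitely many atoms | none | $n^{-1/2}$ |
| Ding et al. (2024) | general | polynomially bounded derivative | depends on entropy and tails |
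| This paper | $C^\alpha$ density, $\alpha\ge3$ | none | $r_n$, up to logarithms |

*Table 1. Assumptions on the target and on the map. In this paper the source is $U$.*

### 3.2 Compactly Supported Densities

**Theorem 3.1.** Let $d\ge2$, $\alpha\ge3$, $M\ge1$ and $n\ge2$. For every probability density $p$ on $[0,1]^d$ with $\|p\|_{C^\alpha([0,1]^d)}\le M$,
$$\mathbb E\|\hat T_n-T_P\|_{L^2(U)}^2\le CM(\log n)^{4+d/4}\,r_n.$$

**Theorem 3.2.** Let $d\ge2$ and $\alpha\ge2$. There are constants $M_0,c,n_0$, depending on $d,\alpha$, such that for each $n\ge n_0$ some finite family $\mathcal P_n$ of distributions satisfies
$$\inf_{\hat T}\max_{P\in\mathcal P_n}\mathbb E\|\hat T-T_P\|_{L^2(U)}^2\ge c\,r_n,$$
where the infimum is over all estimators. Every member of $\mathcal P_n$ has a density compactly supported in $(0,1)^d$ with $C^\alpha(\mathbb R^d)$ norm at most $M_0$, and a rank function with $C^{\alpha-1}(\mathbb R^d)$ norm at most $M_0$.

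**Remark 3.3 (Comments to Theorems 3.1 and 3.2).** For $\alpha\ge3$ and $M\ge M_0$, the two bounds match up to logarithms.

The barrier $n^{-1/2}$ has a familiar cause, which also appears in Pooladian et al. (2023). The mass on either side of a gap is uncertain to this order, and misassigned mass travels a distance of order one.

The exponent $d-3$ comes from localizing this effect. Border the gap by layers of density $h^2$, and cut these layers into tubes of width $h$ that cross the gap. Each tube has mass of order $h^{d+1}$. A relative change $\delta/h^2$ in its density can displace mass $\delta h^{d-1}$ by a constant distance. The change is undetectable when
$$n\,h^{d+1}(\delta/h^2)^2=n\delta^2h^{d-3}\lesssim1.$$
Smoothness allows $\delta\asymp h^\alpha$, and the $h^{1-d}$ tubes together contribute a loss of order $\delta$.

### 3.3 Sub-Weibull Densities

**Theorem 3.4.** Let $d\ge2$, $\alpha\ge3$, $n\ge2$ and $M,\theta,K>0$. There are an estimator $\hat T$ and a constant $C'=C'(d,\alpha,M,\theta,K)$ such that
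$$\mathbb E\|\hat T-T_P\|_{L^2(U)}^2\le C'(\log en)^{C'}r_n$$
whenever $P$ has a density with $\|p\|_{C^\alpha(\mathbb R^d)}\le M$ and $P(|X|\ge s)\le2e^{-(s/K)^\theta}$ for all $s>0$.

When $M\ge M_0$ and $K\ge\sqrt d\,(\log2)^{-1/\theta}$, this class contains the family of Theorem 3.2, so the rate is again minimax up to logarithms. The theorem covers, for example, every finite mixture of nondegenerate normal distributions.

## 4 Poincaré-type Inequalities and Linearization

Fix a positive $C^\infty$ density $q$ on $\mathbb T^d$, and write
$$\varphi=\varphi_q,\qquad \psi=\psi_q,\qquad A=(\nabla^2\varphi)^{-1},\qquad m=q\operatorname{tr}A.$$
Smoothness and positivity of $q$ only justify the calculations. No constant below depends on $q$.

The matrix $qA$ is the cofactor matrix of $\nabla^2\varphi$, so its columns are divergence free. The linearized Monge–Ampère operator and its energy are
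$$Lu=q\operatorname{tr}(A\nabla^2u)=\operatorname{div}(qA\nabla u),\qquad \mathcal E(u)=\int q\,\nabla u^\top A\nabla u.$$
The measure $m\,dx$ is the image of $\Delta\psi\,dy$ under $\nabla\psi$, so it has total mass $d$. It can assign constant mass to a gap on which $q$ is almost zero. For this reason errors must be measured against $m$ rather than $q$.

### 4.1 Weighted Inequalities

**Proposition 4.1 (Poincaré-type inequalities).** For every $u\in H^1(\mathbb T^d)$,
$$\operatorname{Var}_q(u)\le C\mathcal E(u),\qquad \int u^2m\le C\Big(\mathcal E(u)+\int u^2q\Big).$$

Let $e_0=1,e_1,\dots$ be an orthonormal basis of $L^2(q)$ with $-Le_j=\lambda_jq\,e_j$ and $0=\lambda_0<\lambda_1\le\cdots$. Proposition 4.1 gives $\lambda_1\ge c$.

**Proposition 4.2 (Weighted spectral bound).** For $0<t\le1$, the function $\rho_t=\sum_{\lambda_j\le1/t}e_j^2$ satisfies
$$\|\rho_t\|_{L^2(q)}\le C(\ell_t/t)^{d/2},\qquad \int\rho_t\,m\le C\ell_t^{d/2}\,t^{-(d+1)/2}.$$

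For a bounded function $k$, define
$$Gk=\sum_{j\ge1}\lambda_j^{-1}\Big(\int ke_j\Big)e_j,\qquad\text{so that}\qquad -LGk=k-q\int k.$$

**Proposition 4.3 (Response to localized noise).** Let $0<h\le1$. Let $k$ be a bounded random function supported in a random axis-parallel cube of side at most $h$. If $\mathbb Ek(x)^2\le h^{-d}q(x)$ for almost every $x$, then
$$\mathbb E\|Gk\|_{L^2(m)}^2\le C\ell_h^{4+d/2}(1+h^{3-d}).$$

### 4.2 A Uniform Linearization

**Proposition 4.4.** For every probability density $q_1$ on $\mathbb T^d$, every bounded function $\zeta$, and every $0<\varepsilon\le1$,
$$\int|\nabla\psi_{q_1}-\nabla\psi_q|^2\le C\ell_\varepsilon^2\Big\{\|G\zeta\|_{L^2(m)}+\int\frac{\zeta^2}q+\|q_1-q-\zeta\|_1+\varepsilon\Big\}.$$

**Remark 4.5 (Comments on the methods).** The operator $L$ was studied by Caffarelli and Gutiérrez (1997), and its diffusion geometry by Kolesnikov (2014). Manole et al. (2023) linearized the Monge–Ampère equation for statistical purposes in the uniformly elliptic case. Using the Brascamp–Lieb inequality to obtain constants independent of the target, as in the first part of Proposition 4.1, is an idea of Delalande and Mérigot (2023). Our smoothing argument uses the self-concordance of log-Laplace transforms of log-concave measures (Bubeck and Eldan 2019). The quantity in the proof of Lemma A.1(iii) is the scalar curvature expression of Abreu (1998). To our knowledge, Propositions 4.2–4.4 are new.

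## 5 Conclusion

For Hölder densities of order $\alpha\ge3$, on a cube or with sub-Weibull tails, the multivariate quantile function can be estimated at rate $r_n$ up to logarithms, with no assumption on its regularity. Over large enough Hölder balls this rate cannot be improved. Dropping the lower bound on the density therefore has a polynomial cost, which persists even when the rank function is Lipschitz.

Several cases remain open. The restriction $\alpha\ge3$ enters through the remainder $\int\zeta^2/q$ and through Lemma B.1. The reflection argument is specific to the uniform reference measure on a cube. We have not treated polynomial tails or an unknown source distribution.

## Appendix A: Proofs for Section 4

### A.1 The Resolvent

Put
$$\mathcal L=q^{-1}L,\quad \Gamma(u,v)=\nabla u^\top A\nabla v,\quad \Gamma(u)=\Gamma(u,u),\quad a=\operatorname{tr}A,\quad \chi=|x|^2/2-\varphi.$$
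Normalize $\chi(0)=0$. By (2.1), $|\chi|+|\nabla\chi|\le C$. Also $\mathcal L\varphi=d$ and $\mathcal L\chi=a-d$.

Let $(Z_s)$ be the diffusion on $\mathbb R^d$ with generator $\mathcal L$. It is a martingale, and its projection to $\mathbb T^d$ is reversible with respect to $q$. For $0<t\le1$, let $\sigma$ be an independent exponential time with mean $t$, and put $\mathcal RF(x)=\mathbb E_xF(Z_\sigma)$. For smooth $F$ with bounded Hessian, Dynkin's formula gives
$$\mathcal RF-F=t\mathcal R\mathcal LF. \tag{A.1}$$

Define the continuous periodic functions
$$\omega=t\mathcal Ra,\qquad J(x)=t+\mathbb E_x|Z_\sigma-x|.$$
By (A.1), $\omega=\mathcal R\chi-\chi+dt$ and $\mathbb E_x|Z_\sigma-x|^2=2\omega(x)$. Since $\chi$ is bounded and Lipschitz, we obtain
$$\omega-t\mathcal L\omega=ta,\qquad \int\omega q=dt,\qquad 0<\omega\le CJ,\qquad t\le J\le C. \tag{A.2}$$

### A.2 Proof of Proposition 4.1

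The inequality of Brascamp and Lieb (1976) states that if $\mu\propto e^{-V}$ is a probability measure on $\mathbb R^d$, with $V\in C^2$ and $\nabla^2V\succ0$, then
$$\operatorname{Var}_\mu(F)\le\int_{\mathbb R^d}\nabla F^\top(\nabla^2V)^{-1}\nabla F\,d\mu.$$
For periodic $u$, the function $\bar u=u\circ\nabla\psi$ is periodic, and
$$\nabla\bar u^\top(\nabla^2\psi)^{-1}\nabla\bar u=\Gamma(u)\circ\nabla\psi. \tag{A.3}$$
Take $V=\psi$. By (2.1), the periodization of $\mu$ has density between $c$ and $C$. Since $\nabla\psi$ pushes Lebesgue measure to $q$, the first inequality follows.

For the second, take $t=1$, multiply the first identity of (A.2) by $qu^2/\omega$, and integrate:
$$\int\frac{u^2m}\omega=\int u^2q+\int q\,\Gamma(\omega,u^2/\omega).$$
We have $\Gamma(\omega,u^2/\omega)=2\frac u\omega\Gamma(\omega,u)-\frac{u^2}{\omega^2}\Gamma(\omega)\le\Gamma(u)$, and $\omega\le C$. ∎

### A.3 Smoothing a Potential

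For a regular potential $\phi$ and $0<t\le1$, define
$$\phi_t(x)=t\log\int_{\mathbb R^d}e^{(x\cdot y-\phi^*(y))/t}\,dy,$$
$$\|v\|_x^2=\frac{v^\top\nabla^2\phi_t(x)v}t,\qquad B(x,v)=\frac{\phi_t(x+v)-\phi_t(x)-\nabla\phi_t(x)\cdot v}t.$$

**Lemma A.1.**

(i) $\phi_t$ is a regular potential, and $|\phi_t-\phi|\le Ct\ell_t$.

(ii) $B(x,v)\le1$ when $\|v\|_x\le c$, and $B(x,v)\ge c\|v\|_x-C$ for all $v$.

(iii) $\int\operatorname{tr}\big((\nabla^2\phi_t)^{-1}\nabla^2\phi\big)\le C\ell_t$.

*Proof.* Let $Y$ have the log-concave density proportional to $e^{(x\cdot y-\phi^*(y))/t}$. Then $\nabla\phi_t(x)=\mathbb EY$ and $\nabla^2\phi_t(x)=\operatorname{Cov}(Y)/t\succ0$.

(i) Put $D(x,y)=\phi(x)+\phi^*(y)-x\cdot y\ge0$. It is invariant under a common integer shift of $x$ and $y$. Hence $\phi_t-\phi=t\log\int_{\mathbb R^d}e^{-D/t}dy$ is periodic. By (2.1), $D\ge|x-y|^2/2-C$, so the integral is at most $C$. Moreover, $D(x,\cdot)$ vanishes at $\nabla\phi(x)$ and is $C$-Lipschitz within unit distance of that point. So the integral is at least $ct^d$.

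(ii) We have $B(x,v)=\log\mathbb Ee^W$, where $W=v\cdot(Y-\mathbb EY)/t$ is centered and log-concave with standard deviation $s=\|v\|_x$. Borell's lemma gives $\mathbb E|W|^k\le(Cks)^k$ for all $k\ge1$. Hence $\mathbb Ee^W\le e$ when $s\le c$. The case $k=4$ and Hölder's inequality give $\mathbb EW_+=\frac12\mathbb E|W|\ge cs$. The Paley–Zygmund inequality then gives $\mathbb P(W\ge cs)\ge c$, which proves the lower bound.

(iii) Write $\phi_t(x)=t\Phi(x/t)$, and use upper indices for the entries of inverse Hessians. The quantity $\sum_{ij}\partial_i\partial_j\Phi^{ij}$ is invariant under linear changes of coordinates. At a given point, choose coordinates in which $\nabla^2\Phi=I$. There the quantity is a fixed polynomial in the third and fourth derivatives of $\Phi$. These are cumulants of a log-concave vector with identity covariance, so they are bounded by $C$. Thus $|\sum_{ij}\partial_i\partial_j\phi_t^{ij}|\le C/t$. Two integrations by parts and (i) give
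$$\int\sum_{ij}\phi_t^{ij}\,\partial_i\partial_j\phi=d+\int(\phi-\phi_t)\sum_{ij}\partial_i\partial_j\phi_t^{ij}\le C\ell_t.\qquad∎$$

### A.4 Proof of Proposition 4.2

*Step 1: a partition of unity.* For $0<\tau\le1$, let $\psi_\tau$ be the smoothing of $\psi$ from Section A.3. Put
$$\kappa(\xi,y)=e^{(\xi\cdot y-\varphi(\xi)-\psi_\tau(y))/\tau},\qquad \bar\kappa(\xi,y)=\sum_{z\in\mathbb Z^d}\kappa(\xi,y+z),\qquad N(\xi)=\int\bar\kappa(\xi,y)\,dy.$$
The function $\kappa$ is invariant under common integer shifts, and its integral over $\xi\in\mathbb R^d$ is one. Therefore $\int\bar\kappa(\xi,y)\,d\xi=1$.

By Lemma A.1(i), the function
$$V=-\log\kappa(\xi,\cdot)+\frac{\psi-\psi_\tau}{\tau\ell_\tau}$$
differs from $-\log\kappa(\xi,\cdot)$ by at most $C$. Since $\ell_\tau\ge1$, we have $\nabla^2V\succeq\nabla^2\psi/(\tau\ell_\tau)$. The Brascamp–Lieb inequality and (A.3) therefore give
$$\inf_{b\in\mathbb R}\int(\bar u-b)^2\bar\kappa(\xi,y)\,dy\le C\tau\ell_\tau\int\Gamma(u)(\nabla\psi(y))\,\bar\kappa(\xi,y)\,dy.$$
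Integrating over $\xi$,
$$\int u^2q\le\int\frac{\big(\int\bar u(y)\bar\kappa(\xi,y)\,dy\big)^2}{N(\xi)}\,d\xi+C\tau\ell_\tau\,\mathcal E(u). \tag{A.4}$$

*Step 2: the height of the partition.* Let $E_y$ be the ellipsoid $\{v:\|v\|_y\le c\}$ of Lemma A.1(ii), applied to $\psi_\tau$. For $v\in E_y$,
$$\kappa(\xi,y+v)\,\kappa(\xi,y-v)\ge e^{-2}\kappa(\xi,y)^2.$$
By symmetry of $E_y$ and the arithmetic–geometric mean inequality,
$$|E_y|\,\kappa(\xi,y)\le e\int_{y+E_y}\kappa(\xi,y')\,dy'.$$
For $v\in E_y$ we also have $|v|^2-C\le\psi_\tau(y+v)+\psi_\tau(y-v)-2\psi_\tau(y)\le2\tau$. So $E_y$ has bounded diameter, and its integer translates have bounded overlap. Summing over these translates gives
$$\frac{\bar\kappa(\xi,y)}{N(\xi)}\le\frac C{|E_y|}\le C\tau^{-d/2}\sqrt{\det\nabla^2\psi_\tau(y)}. \tag{A.5}$$

*Step 3: the $L^2$ bound.* Write $\rho=\rho_t\ge1$ and $u_j=\sqrt\rho\,e_j$. All sums below are over $\lambda_j\le1/t$. Multiply the identity $\frac12\mathcal L\rho=\sum\Gamma(e_j)-\sum\lambda_je_j^2$ by $\rho q$ and integrate:
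$$\int q\Big(\rho\sum\Gamma(e_j)+\tfrac12\Gamma(\rho)\Big)\le\frac1t\int\rho^2q.$$
Since $\sum\Gamma(u_j)=\rho\sum\Gamma(e_j)+\frac34\Gamma(\rho)$, it follows that $\sum\mathcal E(u_j)\le\frac3{2t}\int\rho^2q$.

Now sum (A.4) over the $u_j$. The functions $\bar e_j$ are orthonormal for Lebesgue measure. By Bessel's inequality, (A.5), Cauchy–Schwarz and (2.2), the first terms sum to at most
$$\iint\bar\rho(y)\frac{\bar\kappa(\xi,y)^2}{N(\xi)}\,dy\,d\xi\le C\tau^{-d/2}\int\bar\rho\sqrt{\det\nabla^2\psi_\tau}\le C\tau^{-d/2}\|\rho\|_{L^2(q)}.$$
Hence
$$\|\rho\|_{L^2(q)}^2\le C\tau^{-d/2}\|\rho\|_{L^2(q)}+C\frac{\tau\ell_\tau}t\|\rho\|_{L^2(q)}^2.$$
Choose $\tau=ct/\ell_t$, with $c$ so small that the last coefficient is at most $\frac12$. This proves the first assertion.

*Step 4: changing the weight.* For $\lambda_j\le1/t$, (A.2) gives
$$\int e_j^2m=\int e_j^2\Big(\frac\omega t-\mathcal L\omega\Big)q=\int\omega\Big(\frac{e_j^2}t+2\lambda_je_j^2-2\Gamma(e_j)\Big)q\le\frac3t\int\omega e_j^2q.$$
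Also $\int\omega^2q\le C\int\omega q\le Ct$. Summing over $j$ gives $\int\rho m\le Ct^{-1/2}\|\rho\|_{L^2(q)}$. ∎

### A.5 Proof of Proposition 4.3

We need two estimates on the diffusion.

**Lemma A.2.** Let $0<t,h\le1$.

(i) $\int J^2/a\le Ct\ell_t^3$.

(ii) If $Q\subset\mathbb T^d$ is an axis-parallel cube of side at most $h$ and $x\in Q$, then $t\mathcal R(a1_Q)(x)\le ChJ(x)$.

*Proof.* (i) Apply Lemma A.1 to $\varphi$, and put $v=Z_\sigma-x$. By (A.1), $\mathbb E_xv=0$ and $\mathbb E_x\varphi(Z_\sigma)-\varphi(x)=dt$. Lemma A.1(i) gives $\mathbb E_xB(x,v)\le C\ell_t$, and then Lemma A.1(ii) gives $\mathbb E_x\|v\|_x\le C\ell_t$. Consequently,
$$(\mathbb E_x|v|)^2\le Ct\ell_t^2\,\|(\nabla^2\varphi_t(x))^{-1}\|_{\rm op}.$$
Let $\Lambda=\operatorname{tr}((\nabla^2\varphi_t)^{-1}\nabla^2\varphi)$. Then $\nabla^2\varphi\preceq\Lambda\nabla^2\varphi_t$, so $\|(\nabla^2\varphi_t)^{-1}\|_{\rm op}\le\Lambda a$. Also $1/a\le\Delta\varphi$. Therefore
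$$J^2/a\le2t^2\Delta\varphi+Ct\ell_t^2\Lambda.$$
Integrate, using (2.2) and Lemma A.1(iii).

(ii) Choose a smooth $1$-periodic function $b\ge0$ with $b\ge1$ on $[-h,h]$ and mean $b_0\le4h$. Let $\gamma$ be periodic with $\gamma''=b-b_0$; then $|\gamma'|\le b_0$. For $F(z)=\sum_i\gamma(z_i-x_i)$,
$$a1_Q\le\sum_iA_{ii}\,b(z_i-x_i)=\mathcal LF+b_0a.$$
By (A.1) and (A.2), $t\mathcal R(a1_Q)(x)\le\mathcal RF(x)-F(x)+b_0\omega(x)\le ChJ(x)$. ∎

*Proof of Proposition 4.3.* Take $t=h^2$ and $\eta=k/q$. The spectral theorem gives
$$Gk=\int_0^te^{s\mathcal L}\eta\,ds-t\int k+\sum_{j\ge1}\frac{e^{-t\lambda_j}}{\lambda_j}\Big(\int ke_j\Big)e_j. \tag{A.6}$$
For deterministic $u$, Cauchy–Schwarz on the supporting cube gives
$$\mathbb E\Big(\int uk\Big)^2\le h^d\int u^2\,\mathbb Ek^2\le\int u^2q. \tag{A.7}$$
In particular, the middle term of (A.6) has expected squared $L^2(m)$ norm at most $C$.

*The last term.* For each $x$, apply (A.7) to $u=\sum_{j\ge1}\lambda_j^{-1}e^{-t\lambda_j}e_j(x)e_j$, and integrate against $m(x)\,dx$. Then group the eigenvalues dyadically, using $\lambda_1\ge c$ and Proposition 4.2. The expected squared norm is at most
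$$\sum_{j\ge1}\frac{e^{-2t\lambda_j}}{\lambda_j^2}\int e_j^2m\le C\sum_{i\ge0}(1+i)^{d/2}\,2^{i(d-3)/2}e^{-2^it}\le C\ell_t^{1+d/2}\big(1+t^{(3-d)/2}\big).$$

*The first term.* Its absolute value is at most $e\,t\mathcal R|\eta|$. Let $Q$ be the closed supporting cube. By (A.2), $Q$ is covered by at most $C\ell_t$ of the closed sets
$$Q_i=\{x\in Q:2^it\le J(x)\le2^{i+1}t\},\qquad i\ge0.$$
Each point lies in at most two of them. Lemma A.2(ii) gives $\mathcal R(a1_{Q_i})\le Ch2^i$ on $Q_i$. The strong Markov property at the hitting time of $Q_i$ extends this bound to all of $\mathbb T^d$.

Put $\eta_i=|\eta|1_{Q_i}$. By Cauchy–Schwarz, $(\mathcal R\eta_i)^2\le\mathcal R(a1_{Q_i})\,\mathcal R(\eta_i^2/a)$. Since $\mathcal R$ is self-adjoint on $L^2(q)$, $m=aq$ and $t\mathcal Ra=\omega\le CJ$,
$$\|t\mathcal R\eta_i\|_{L^2(m)}^2\le Ch\,2^it\int\frac{\eta_i^2\,\omega}a\,q\le Ch\int\eta_i^2\,\frac{J^2}a\,q.$$
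Sum over $i$, take expectations, and use Lemma A.2(i):
$$\mathbb E\big\|t\mathcal R|\eta|\big\|_{L^2(m)}^2\le C\ell_th\int\frac{\mathbb Ek^2}q\,\frac{J^2}a\le C\ell_t^4\,h^{1-d}t=C\ell_t^4\,h^{3-d}.$$
Since $\ell_t\le2\ell_h$, the three estimates prove the proposition. ∎

### A.6 Proof of Proposition 4.4

By the continuity noted after (2.1), we may assume that $q_1$ is positive and $C^\infty$. In this subsection, subscripts $0$ and $1$ refer to objects attached to $q_0=q$ and $q_1$. Put
$$f=\varphi_1-\varphi_0,\qquad H^2=\int(\sqrt{q_1}-\sqrt{q_0})^2,\qquad \Xi=\int\frac{\zeta^2}q+\|q_1-q-\zeta\|_1.$$
Comparing both square roots with $\sqrt{(q+\zeta)_+}$ shows that $H^2\le2\Xi$.

*Step 1: the nonlinear remainder.* Let $S=(\nabla^2\varphi_0+\nabla^2\varphi_1)/2$. Let $\mu_1,\dots,\mu_d\in(-1,1)$ be the eigenvalues of $\frac12S^{-1/2}\nabla^2f\,S^{-1/2}$. Define
$$D(s)=\det(\nabla^2\varphi_0+s\nabla^2f)=\det S\prod_j\big(1+(2s-1)\mu_j\big).$$
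Then $D(i)=q_i$ and $D'(i)=L_if$ for $i=0,1$. Since $\sqrt{q_0q_1}=\det S\prod_j(1-\mu_j^2)^{1/2}$, we have for $s\in[0,1]$
$$|D''(s)|\le C\det S\,\max_j\mu_j^2\le C\big(\det S-\sqrt{q_0q_1}\big).$$
By (2.2), the expression in the last parentheses has integral $H^2/2$. Hence
$$\|q_1-q_0-L_0f\|_1+\|L_1f-L_0f\|_1\le CH^2. \tag{A.8}$$

*Step 2: the potential.* Let $w=f+G\zeta$. Since $|\int\zeta|\le\|q_1-q-\zeta\|_1$, (A.8) gives $\|Lw\|_1\le C\Xi$.

Let $b$ be a median of $w$ under $q$, and put $u=\min\{(w-b)_+,s\}$ for $s>0$. Then $\mathcal E(u)=-\int u\,Lw\le Cs\Xi$. The function $u$ vanishes on a set of $q$-measure at least $\frac12$, so $\int u^2q\le2\operatorname{Var}_q(u)$. Proposition 4.1 gives $\int u^2m\le Cs\Xi$. Repeating the argument with $-w$, we find
$$\int_{\{|w-b|>s\}}m\le C\Xi/s.$$

Let $b'$ be the point of $[\min f,\max f]$ nearest to $b$. Since $\operatorname{osc}f\le C$,
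$$|f-b'|\le|G\zeta|+\min\{|w-b|,C\}.$$
Integrating the tail bound over $s\ge\varepsilon$ gives
$$\int|f-b'|\,m_0\le C\big(\|G\zeta\|_{L^2(m)}+\ell_\varepsilon\Xi+\varepsilon\big). \tag{A.9}$$

*Step 3: comparison of the weights.* We claim that
$$\int f(m_0-m_1)\le CH^2. \tag{A.10}$$
We have $m_i=L_i(|x|^2/2)$. With $\chi=|x|^2/2-\varphi_0$, this gives $m_0=L_0\chi+dq_0$ and $m_1=L_1\chi+dq_1-L_1f$. Hence
$$\int f(m_0-m_1)=\int\chi\,(L_0f-L_1f)+\int fL_1f+d\int f(q_0-q_1).$$
The first term is at most $CH^2$ by (A.8). The second is nonpositive.

For the third, let $\mathcal E_*$ be the energy of the regular potential $(\varphi_0+\varphi_1)/2$, whose density is $\det S$. For $s\in[\frac14,\frac34]$, the matrix $\nabla^2\varphi_0+s\nabla^2f$ lies between $S/2$ and $3S/2$. Therefore
$$\int f(q_0-q_1)=\int_0^1\!\!\int\nabla f^\top\operatorname{cof}(\nabla^2\varphi_0+s\nabla^2f)\nabla f\,dx\,ds\ge c\,\mathcal E_*(f).$$
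On the other hand, $q_i\le2^d\det S$. Cauchy–Schwarz and Proposition 4.1 give
$$\int f(q_0-q_1)\le CH\operatorname{Var}_{\det S}(f)^{1/2}\le CH\,\mathcal E_*(f)^{1/2}.$$
Together, these bound the third term by $CH^2$ and prove (A.10).

*Step 4: from the potential to the map.* Write $x=(s,x')$ and $y=(y_1,y')$. Define the partial Legendre transforms
$$v_i(s,y')=\min_{x'}\{\varphi_i(s,x')-x'\cdot y'\},$$
and let $x_i'=x_i'(s,y')$ be the minimizers. The difference $V=v_1-v_0$ is periodic, and
$$f(s,x_1')\le V(s,y')\le f(s,x_0').$$
For fixed $s$, the map $x'\mapsto\nabla_{x'}\varphi_i(s,x')$ is a diffeomorphism of $\mathbb T^{d-1}$. Its inverse is $x_i'$, and its Jacobian is $m_i^{(1)}:=q_i(A_i)_{11}$. It follows that
$$\int|V-b'|\le\int|f-b'|\,m_0^{(1)}+\int f\,\big(m_0^{(1)}-m_1^{(1)}\big). \tag{A.11}$$

Fix $y'$, and write $\dot v_i=\partial_sv_i$. The convex functions $v_i(\cdot,y')$ and $\psi_i(\cdot,y')$ are conjugate, so their derivatives are inverse to each other. For real numbers $t_0,t_1$, the set $\{(s,r):r>0,\ t_0<s,\ s+r<t_1\}$ has area $(t_1-t_0)_+^2/2$. Apply this with $t_i=\partial_1\psi_i$. By Fubini's theorem and periodicity,
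$$\int_0^1(\partial_1\psi_1-\partial_1\psi_0)_+^2\,dy_1=2\int_0^\infty\!\!\int_0^1\big(\dot v_0(s)-\dot v_1(s+r)\big)_+\,ds\,dr.$$
By (2.1), the last integrand is at most $2$ and vanishes for $r>2$. By convexity, it is also at most $|V(s)-V(s+r)|/r$. Use the first bound for $r\le\varepsilon$ and the second for $r>\varepsilon$. Exchange the indices $0$ and $1$, and integrate over $y'$, to obtain
$$\int(\partial_1\psi_1-\partial_1\psi_0)^2\le C\varepsilon+C\ell_\varepsilon\int|V-b'|.$$

The same argument applies to each coordinate, and $\sum_jm_i^{(j)}=m_i$. By (A.11),
$$\int|\nabla\psi_1-\nabla\psi_0|^2\le C\varepsilon+C\ell_\varepsilon\Big(\int|f-b'|\,m_0+\int f(m_0-m_1)\Big).$$
Inserting (A.9) and (A.10) finishes the proof. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Theorem 3.1

Let $p^*(x)$ be the supremum of $p$ over the cell containing $x$, and let $\mathcal B=\{p^*>4p\}$. On $\mathcal B$, the variance of $\tilde p(x)$ is not controlled by $p(x)$. The next lemma shows that this set carries little noise.

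**Lemma B.1.** If $p\ge0$ and $\|p\|_{C^\alpha([0,1]^d)}\le M$ with $\alpha\ge3$, then $\int_{\mathcal B}\sqrt{p^*}\le C\sqrt M\,h^{3/2}$.

*Proof.* By scaling, take $M=1$. On $\mathcal B$ we have $p^*\le p+Ch\le p^*/4+Ch$, so $p^*\le Ch$. The points within distance $\sqrt d\,h$ of the boundary therefore contribute at most $Ch^{3/2}$.

Let $x$ be any other point of $\mathcal B$, and put $\mu(x)=\|\nabla^2p(x)\|_{\rm op}$. If $x+v$ lies in the cell of $x$, then $x-v\in[0,1]^d$. Since $p\ge0$ and $\nabla^2p$ is Lipschitz,
$$p(x+v)\le p(x+v)+p(x-v)\le2p(x)+C(\mu(x)+h)h^2.$$
As $2p(x)<p^*(x)/2$, this gives $p^*(x)\le C(\mu(x)+h)h^2$. The points with $\mu\le h$ thus contribute at most $Ch^{3/2}$.

For $s=2^jh\le C$ with $j\ge0$, let $\mathcal B_s$ consist of the remaining points with $s<\mu\le2s$. On this set $p^*\le Csh^2$. We show that $|\mathcal B_s|\le Ch/s$.

Fix a finite set of unit vectors $e$, depending only on $d$, such that always $\max_e|\partial_e^2p|\ge\mu/2$. Cut each chord of the cube parallel to $e$ into at most $C/s$ intervals of length at most $cs$. If an interval contains a point with $|\partial_e^2p|\ge s/2$, then $|\partial_e^2p|\ge s/4$ throughout it. So $p$ is strongly convex or strongly concave there, and the part of the interval where $0\le p\le Csh^2$ has length at most $Ch$. Fubini's theorem gives $|\mathcal B_s|\le Ch/s$.

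The sets $\mathcal B_s$ therefore contribute at most $C\sum_sh^2/\sqrt s\le Ch^{3/2}$. ∎

*Proof of Theorem 3.1.* Since $p^\sharp$ is continuous, there is a positive $C^\infty$ density $q$ on $\mathbb T^d$ with $p^\sharp\le2q$ and $\|q-p^\sharp\|_1\le1/n$.

The kernel $\Pi_h(x,x')$ is bounded by $Ch^{-d}$ and vanishes unless $x$ and $x'$ lie in the same cell. Together with Taylor's theorem, this gives
$$\|\mathbb E\tilde p-p\|_\infty\le CMh^\alpha,\qquad \mathbb E\,\Pi_h(x,X_1)^2\le Ch^{-d}p^*(x).$$

Put $\zeta=\big((\tilde p-\mathbb E\tilde p)1_{\mathcal B^c}\big)^\sharp$. It is the centered average of $n$ independent copies of $k=(\Pi_h(\cdot,X_1)1_{\mathcal B^c})^\sharp$. We have $\mathbb Ek^2\le Ch^{-d}q$, and $k$ is a sum of $2^d$ pieces, each supported in a cube of side $h/2$. Applying Proposition 4.3 to each piece gives
$$\mathbb E\|G\zeta\|_{L^2(m)}\le C\ell_h^{2+d/4}\sqrt{\frac{1+h^{3-d}}n}.$$
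Also $\mathbb E\int\zeta^2/q\le C/(nh^d)$.

Write $\tilde p^\sharp=q+\zeta+b$. By Lemma B.1,
$$\mathbb E\|b\|_1\le\frac1n+CMh^\alpha+C\int_{\mathcal B}\sqrt{\frac{p^*}{nh^d}}\le\frac1n+CMh^\alpha+C\sqrt{\frac{Mh^{3-d}}n}.$$
Since $\tilde p$ integrates to one, $\|\hat p-\tilde p\|_1=2\|\tilde p_-\|_1$. Moreover, $\tilde p^\sharp_-\le(q+\zeta)_-+|b|\le\zeta^2/q+|b|$. Hence
$$\|\hat p^\sharp-q-\zeta\|_1\le3\|b\|_1+2\int\zeta^2/q.$$

Apply Proposition 4.4 with $\varepsilon=1/n$ twice: once to $q_1=\hat p^\sharp$ with this $\zeta$, and once to $q_1=p^\sharp$ with $\zeta=0$. Lemma 2.2 and the triangle inequality give
$$\mathbb E\|\hat T_n-T_P\|_{L^2(U)}^2\le CM(\log n)^{4+d/4}\Big(h^\alpha+\sqrt{\frac{1+h^{3-d}}n}+\frac1{nh^d}\Big).$$
Our choice of $h$ satisfies $h^{2\alpha+(d-3)_+}\asymp1/n$. The first two terms are therefore of order $h^\alpha\asymp r_n$. The third is of order $h^{2\alpha-\min(d,3)}$, which is at most $h^\alpha$ because $\alpha\ge3$. ∎

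### B.2 Proof of Theorem 3.2

We prove a lower bound $c\delta$ whenever
$$0<h\le\tfrac13,\qquad 0<\delta\le h^\alpha,\qquad n\delta^2h^{d-3}\le1. \tag{B.1}$$
For $d\ge3$, take $h=n^{-1/(2\alpha+d-3)}$ and $\delta=h^\alpha$. For $d=2$, take $h=\frac13$ and $\delta=(3n)^{-1/2}$. Both choices satisfy (B.1) for large $n$, and both give $\delta\asymp r_n$. Put $\eta=\delta/h^2$, which is at most $1$ because $\alpha\ge2$.

*Construction.* Let $I=[\frac14,\frac38]$. Fix the following $C^\infty$ functions.

- $\beta$ is supported in $(\frac18,\frac12)$, and $\beta(s)=s$ on a neighborhood of $I$.
- $w_1,w_2$ take values in $[0,1]$ and are supported in $(0,\frac34)$. We require $w_1=0$ on $I$, $w_1=1$ on $\operatorname{supp}\beta''$, and $w_2=1$ on $[\frac18,\frac12]$.
- $w_0$ is a probability density supported in $(\frac34,1)$.
- $\Psi''$ is a probability density supported in $(0,1)$ and equal to $1$ on $[\frac13,\frac23]$, and $\Psi'(0)=0$.
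- $g$ is supported in $(0,1)^{d-1}$ and equals $1$ on $[\frac13,\frac23]^{d-1}$.

Define $\Phi$ by $\Phi'(0)=0$ and $\Phi''=h^2w_1+\delta w_2+c_0w_0$, where $c_0\in(0,1]$ makes $\Phi''$ a probability density. Choose $N\asymp h^{1-d}$ disjoint cubes $z_j+h(0,1)^{d-1}$ inside $[\frac13,\frac23]^{d-1}$. For $\nu\in\{0,1\}^N$ and a small constant $\epsilon\le\frac1{16}$, set
$$\varphi_\nu(x)=\Phi(x_1)+\sum_{i\ge2}\Psi(x_i)+\epsilon\delta\,\beta(x_1)\sum_j\nu_j\,g\Big(\frac{x'-z_j}h\Big),\qquad p_\nu=\det\nabla^2\varphi_\nu.$$
Here $\varphi_0$ and $p_0$ correspond to $\nu=0$.

*Convexity.* On the support of the perturbation, $\nabla^2\varphi_0=\operatorname{diag}(\Phi'',I_{d-1})$ and $\delta\le\Phi''\le2h^2$. Moreover, $\Phi''\ge h^2$ wherever $\beta''\ne0$.

Multiply the Hessian of the perturbation on both sides by $(\nabla^2\varphi_0)^{-1/2}$. The diagonal blocks of the result are $O(\epsilon\eta)$, and the off-diagonal blocks are $O(\epsilon\sqrt\eta)$. Hence $\varphi_\nu$ is convex for small $\epsilon$. The off-diagonal blocks enter the determinant in pairs, so on this support
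$$|p_\nu/p_0-1|\le C\epsilon\eta\le\tfrac12. \tag{B.2}$$

Since $\varphi_\nu-\varphi_0$ is bounded, $\varphi_\nu^*$ has the same domain $[0,1]^d$ as $\varphi_0^*$. By the area formula, $p_\nu$ is a probability density and $\nabla\varphi_\nu$ pushes it to $U$. Its rank function is thus $\nabla\varphi_\nu$, and its quantile function is $T_\nu=\nabla\varphi_\nu^*$.

*Smoothness.* Over a cube with $\nu_j=1$, put $W=I_{d-1}+\epsilon\eta\beta\nabla^2g$, where $g$ and its derivatives are evaluated at $(x'-z_j)/h$. Then
$$p_\nu=(\Phi''+\epsilon\delta\beta''g)\det W-\epsilon^2\delta\eta\,(\beta')^2\,\nabla g^\top\operatorname{cof}(W)\nabla g.$$
On $\operatorname{supp}\beta$ we have $\Phi''=h^2(w_1+\eta w_2)$. Therefore $p_\nu-p_0=\delta F(x_1,(x'-z_j)/h)$, where $F$ is supported in $\operatorname{supp}\beta\times\operatorname{supp}g$ and each derivative of $F$ is bounded uniformly in $h$ and $\delta$. Since $\delta\le h^\alpha$, both $\|p_\nu\|_{C^\alpha}$ and $\|\nabla\varphi_\nu\|_{C^{\alpha-1}}$ are at most a constant $M_0$.

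*Information.* If $\nu$ and $\nu'$ differ in one coordinate, then $p_\nu$ and $p_{\nu'}$ differ only on a set of $p_0$-mass at most $Ch^{d+1}$. By (B.1) and (B.2),
$$n\,\mathrm{KL}(p_\nu\,\|\,p_{\nu'})\le Cn\epsilon^2\eta^2h^{d+1}=C\epsilon^2n\delta^2h^{d-3}\le C\epsilon^2.$$

*Separation.* Let $D_j=z_j+h[\frac13,\frac23]^{d-1}$. For $x\in I\times D_j$,
$$\nabla\varphi_\nu(x)=\big(b_1+\delta(x_1+\epsilon\nu_j),\ b'+x'\big),$$
where $b_1\in\mathbb R$ and $b'\in\mathbb R^{d-1}$ do not depend on $\nu$ or $j$. Consider the disjoint sets
$$Y_j=\big(b_1+\delta[\tfrac14+\epsilon,\tfrac38]\big)\times(b'+D_j),\qquad |Y_j|\ge c\delta h^{d-1}.$$
On $Y_j$, the first coordinate of $T_\nu(y)$ equals $(y_1-b_1)/\delta-\epsilon\nu_j$.

Given an estimator, decode $\nu_j$ by choosing whichever of these two functions is nearer to its first coordinate in $L^2(Y_j)$. An incorrect choice implies a squared error of at least $\epsilon^2|Y_j|/4$ on $Y_j$. Take $\nu$ uniformly at random and $\epsilon$ small. By the information bound and Pinsker's inequality, each choice is incorrect with probability at least $\frac14$. As in Assouad's lemma, the maximal risk is at least $cN\epsilon^2\delta h^{d-1}\ge c\delta$. ∎

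### B.3 Proof of Theorem 3.4

In this proof, constants may also depend on $M,\theta,K$. Apply Proposition 4.4 with $\zeta=0$, approximate the base density by smooth positive ones, and use Lemma 2.2. For any two densities $p_0,p_1$ on $[0,1]^d$ this gives
$$\|T_{P_1}-T_{P_0}\|_{L^2(U)}^2\le C\inf_{0<\varepsilon\le1}\ell_\varepsilon^2\big(\|p_1-p_0\|_1+\varepsilon\big)\le C\|p_1-p_0\|_1^{1/2}. \tag{B.3}$$
Quantile functions commute with translations and dilations of the target.

Let $s=\max\{1,K(3\log n)^{1/\theta}\}$, and let $P^{(j)}$ be $P$ conditioned on $[-2^js,2^js]^d$. The densities of $P^{(j)}$ and $P^{(j+1)}$ are within $Cn^{-3\cdot2^{j\theta}}$ in $L^1$. Also, $T_{P^{(j)}}\to T_P$ in $U$-probability, because OT maps from a fixed absolutely continuous source are stable under $W_2$ convergence of the target (Villani 2009, Corollary 5.23). By (B.3) and Fatou's lemma,
$$\|T_{P^{(0)}}-T_P\|_{L^2(U)}\le C\sum_{j\ge0}2^js\,n^{-\frac34 2^{j\theta}}\le Cs\,n^{-3/4}.$$

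If some observation lies outside $[-s,s]^d$, set $\hat T=0$. This event has probability at most $2n^{-2}$, and the loss on it is $\mathbb E|X|^2\le C$.

Otherwise, rescale $[-s,s]^d$ to the unit cube, apply the estimator of Section 3.1, and scale back. Conditionally on this event, the observations are independent with law $P^{(0)}$. The rescaled density has $C^\alpha$ norm at most $Cs^{d+\alpha}$. Theorem 3.1 therefore bounds the total risk by
$$Cs^{d+\alpha+2}(\log n)^{4+d/4}r_n+Cs^2n^{-3/2}+Cn^{-2},$$
which has the asserted form. ∎
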